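\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bO}[1]{\mathcal{O}\bigl(#1\bigr)}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the Regret Bounds for Online Assistance Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an \emph{online assistance game}, a human who sees a hidden state and an assistant who sees only the human's actions collect a common reward for $T$ rounds. \citet{source} gave efficient decentralized algorithms for this game. Their $(1-1/e)$-approximate assistance regret is $\tilde{\mathcal O}(T^{3/4})$ with a generic tracking assistant, and $\tilde{\mathcal O}(T^{1/2})$ with a shared code and a shared random string. We give a short, elementary proof of both theorems. A single inequality for a multiplicative update shows that the human can learn with low regret while changing policy only on a sparse set of rounds drawn before play. The proof uses no matroid theory, dependent rounding, online convex optimization or log-concave sampling. It also gives smaller bounds and removes the shared random string.
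\end{abstract}

\section{Introduction}

Suppose that two agents work toward the same goal, but only one of them knows what the goal currently is. The informed agent, the human, moves first. The uninformed agent, the assistant, has to interpret that move and respond. They must learn a good convention as they play, and the actions that carry the convention are also the actions that earn their reward.

\emph{Assistance games}~\citep{cirl} model this situation. \citet{source} introduced an online version with $M_H$ human actions, $M_A$ assistant actions and an arbitrary sequence of $T$ hidden states. Their two main theorems show that efficient decentralized learners can earn a $1-1/e$ fraction of the reward of the best fixed pair of policies, up to a sublinear loss. Their proof reduces the game to submodular maximization over a matroid and then to online convex optimization. It solves the convex problem with a low-switching method based on log-concave sampling, and rounds the iterates with coupled dependent rounding.

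In this paper, we \textbf{derive both theorems from one inequality about product distributions, proved from first principles.}

The argument has two ingredients. The first is an update that imitates multiplicative weights over all $M_A^{M_H}$ assistant policies while maintaining only a product distribution (Lemma~\ref{lem:update}). Telescoping the inequality for this update bounds the regret. The same inequality says that no policy loses more than an $\eta$ fraction of its probability in one round, where $\eta$ is the learning rate. This gives the second ingredient: the rounds on which the policy may change can be drawn \emph{in advance} (Proposition~\ref{prop:stable}). Their number is binomial, and the human can announce each policy together with the round on which it expires.

\section{Related Work}

The closest work is that of \citet{source}, whose proof is the only earlier one we know. We keep its outline. Letting the human best-respond to an assistant policy, pairing a stable human with an adaptive assistant, running one bandit learner per human action, and spelling out a policy with human actions are all ideas from that paper. We replace its learning algorithm, its stability argument and its signaling protocol, and we invoke none of its results.

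Online submodular maximization under matroid constraints was studied by \citet{sgk}, \citet{hls} and \citet{salem}. Without a limit on switches, our centralized rate $\bO{\sqrt{TM_H\log M_A}}$ is already attained by \citet{hls}. The pieces of Lemma~\ref{lem:update} are classical. Its number $U$ is the value of the concave relaxation used by \citet{salem} and \citet{source}, and the comparison of $U$ with the expected reward is the usual estimate for independent rounding~\citep{gw}. Bounding a maximum by a threshold plus the excesses over it goes back at least to \citet{lr} and, for facility location, \citet{cfn}. The update is the Prod rule of \citet{prod} applied to these excesses, so it is a close relative of the mirror ascent algorithm of \citet{salem}.

Following a slowly changing distribution with few switches is the idea behind Follow the Lazy Leader~\citep{kv} and the Shrinking Dartboard~\citep{gvw}. \citet{gn} used the latter in source coding, where an encoder must likewise pay to tell a decoder about each switch. Our variant tosses a coin of fixed bias, as in the splitting construction for Markov chains~\citep{nummelin}.

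\section{Model and Preliminaries}

A game consists of a set $\Theta$ of $N$ states, action sets $\cA_H$ and $\cA_A$ of sizes $M_H$ and $M_A$, and a reward function $r:\cA_H\times\cA_A\times\Theta\to[0,1]$. We exclude trivial cases by assuming $M_A,T\ge2$. The states $\theta_1,\dots,\theta_T$ are fixed before play. In round $t$, the human sees $\theta_t$ and plays $h_t\in\cA_H$. The assistant sees $h_t$ and plays $a_t\in\cA_A$, and both receive $r(h_t,a_t;\theta_t)$. The human can evaluate $r(\cdot,\cdot\,;\theta_t)$, whereas the assistant observes only the realized reward. Running times count arithmetic operations, evaluations of $r$, and draws from explicitly listed distributions.

Let $\Pi_A$ be the set of assistant policies $\pi:\cA_H\to\cA_A$, and write
\[
\alpha=1-1/e,\qquad D=\ln|\Pi_A|=M_H\ln M_A,\qquad V_\theta(\pi)=\max_{h\in\cA_H}r(h,\pi(h);\theta),\qquad V_t=V_{\theta_t}.
\]
An action $h$ attaining this maximum is a \emph{best response} to $\pi$ in state $\theta$. A human policy $\pi_H:\Theta\to\cA_H$ can best-respond in every state, so the best pair of policies in hindsight earns
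\[
\OPT=\max_{\pi_H,\pi}\sum_{t=1}^T r\bigl(\pi_H(\theta_t),\pi(\pi_H(\theta_t));\theta_t\bigr)=\max_{\pi\in\Pi_A}\sum_{t=1}^TV_t(\pi).
\]

\begin{definition}[Assistance regret]
The expected $(1-1/e)$-approximate assistance regret of a pair of algorithms is $R_T=\alpha\,\OPT-\E\sum_{t=1}^Tr(h_t,a_t;\theta_t)$.
\end{definition}

All our bounds on $R_T$ hold for every sequence of states. A \emph{product distribution} on $\Pi_A$ has the form $P(\pi)=\prod_hp_h(\pi(h))$, where each $p_h$ is a distribution on $\cA_A$. We store it as a table of $M_HM_A$ numbers.

\subsection{Background on Online Learning}

A sequence has \emph{at most $k$ segments} if it changes value at most $k-1$ times.

\begin{definition}[Tracking assistant]\label{def:track}
An assistant algorithm is \emph{$B$-tracking} if, given $T$ and $k$, it guarantees
\[
\sum_{t=1}^Tr(h_t,\pi_t(h_t);\theta_t)-\E\sum_{t=1}^Tr(h_t,a_t;\theta_t)\le B\sqrt{kT}
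\]
for every fixed sequence $(\theta_t,h_t)_{t\le T}$ and every fixed sequence of policies $(\pi_t)_{t\le T}$ with at most $k$ segments. The factor $B$ may depend on $M_H$, $M_A$ and $T$.
\end{definition}

\section{Main Results and Techniques}

The first theorem allows the assistant to be a general-purpose learner.

\begin{theorem}\label{thm:generic}
There is a $\mathrm{poly}(M_H,M_A,T)$ time human algorithm that achieves $R_T\le(D+2+2B)\,T^{2/3}$ with every $B$-tracking assistant. In particular,
\[
R_T=\bO{M_H\sqrt{M_A\log(M_AT)}\;T^{2/3}}
\]
with a $\mathrm{poly}(M_H,M_A,T)$ time assistant, and with any assistant whose tracking regret rate is minimax optimal.
\end{theorem}

The second lets the agents agree on a code before play.

\begin{theorem}\label{thm:code}
There are $\mathrm{poly}(M_H,M_A,T)$ time human and assistant algorithms that share a fixed map $\phi:\cA_H^*\to\Pi_A$, share no randomness, and achieve
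\[
R_T=\bO{(M_H\log M_A+\log T)\sqrt T}\qquad\text{if }M_H\ge2,
\]
and $R_T=\bO{\sqrt{M_AT\log(M_AT)}}$ if $M_H=1$.
\end{theorem}

These imply Theorems 4.1 and 4.2 of \citet{source}, whose respective bounds are
\begin{gather*}
\bO{M_H^{5/4}M_A^{3/4}T^{3/4}\log(M_AT)+M_AM_H\sqrt T},\\
\bO{M_H\sqrt{M_HM_AT}\,\log(M_AT)\log T+M_AM_H\sqrt T}.
\end{gather*}
In each case our bound is at most a constant times the first term, for all values of the parameters. The exponent $2/3$ comes only from tuning, and their argument could be retuned to reach it.

\subsection{Central Challenges and Techniques}

\paragraph{Challenge 1: Learning over exponentially many policies (Section~\ref{sec:central}).}
Multiplicative weights on $\Pi_A$ would multiply the probability of $\pi$ by $1+\eta V_t(\pi)$ and renormalize, which destroys product structure. However, its analysis needs only a \emph{lower bound} on the new probability of each policy. We show that a product distribution satisfies such a bound, at the cost of the factor $\alpha$.

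\paragraph{Challenge 2: Keeping the assistant in step (Section~\ref{sec:decentral}).}
Only the human can run this update, so the assistant has to relearn each new policy or be told what it is. The same lower bound lets the human confine all changes to about $\eta T$ rounds chosen beforehand. Each message can then say when the next one will begin, and the assistant never has to detect a message within ordinary play.

\medskip
The only outside result we use is the standard tracking bound for bandits (Theorem~\ref{thm:exp3s}). As in the original proof, it supplies a tracking assistant. The human's guarantee in Theorem~\ref{thm:generic} does not depend on it, and neither does Theorem~\ref{thm:code} when $M_H\ge2$.

\section{Efficient Centralized Learning in Assistance Games}\label{sec:central}

We first set coordination aside and consider one learner who chooses an assistant policy $\pi$, then sees $\theta_t$ and earns $V_t(\pi)$.

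\begin{proposition}\label{prop:central}
Let $\eta\in(0,1]$. There are product distributions $P_1,P_2,\dots$, with $P_t$ computed deterministically from $\theta_1,\dots,\theta_{t-1}$ in polynomial time, such that
\begin{enumerate}
\item[(a)] $\alpha\,\OPT-\sum_{t=1}^T\E_{\pi\sim P_t}V_t(\pi)\le D/\eta+\eta T$;
\item[(b)] $P_{t+1}(\pi)\ge(1-\eta)P_t(\pi)$ for all $t$ and $\pi$.
\end{enumerate}
\end{proposition}

Both parts come from the following lemma.

\subsection{A Multiplicative Update for Product Distributions}

\begin{lemma}\label{lem:update}
Given a product distribution $P$, a state $\theta$ and $\eta>0$, one can compute in $\mathrm{poly}(M_H,M_A)$ time a product distribution $P'$ and a number $U\in[0,1]$ such that $\E_{\pi\sim P}V_\theta(\pi)\ge\alpha U$ and
\begin{equation}\label{eq:key}
P'(\pi)\ \ge\ \bigl(1+\eta V_\theta(\pi)\bigr)\,e^{-\eta U}P(\pi)\qquad\text{for every }\pi\in\Pi_A.
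\end{equation}
\end{lemma}

\begin{proof}
For $\pi\sim P$, the variables $X_h=r(h,\pi(h);\theta)$ are independent and their maximum is $V_\theta(\pi)$. Put
\[
m(s)=\sum_h\Pr[X_h>s],\qquad U=\int_0^1\min\{1,m(s)\}\,ds.
\]
The function $1-e^{-x}$ is concave and increasing, with values $0$ and $\alpha$ at $0$ and $1$. Hence
\[
\Pr[V_\theta(\pi)>s]=1-\prod_h\bigl(1-\Pr[X_h>s]\bigr)\ge1-e^{-m(s)}\ge\alpha\min\{1,m(s)\}.
\]
Integrating over $s\in[0,1]$ gives $\E V_\theta(\pi)\ge\alpha U$.

Since $m$ is a nonincreasing, right-continuous step function with $m(1)=0$, there is a least $\lambda\in[0,1]$ with $m(\lambda)\le1$. It is $0$ or one of the $M_HM_A$ rewards $r(h,a;\theta)$, so it can be found by trying each. Define the excess rewards and their means by
\[
g_h(a)=\max\{r(h,a;\theta)-\lambda,\,0\},\qquad \mu_h=\sum_ap_h(a)g_h(a)=\int_\lambda^1\Pr[X_h>s]\,ds.
\]
Splitting the integral for $U$ at $\lambda$, and using $r(h,a;\theta)\le\lambda+g_h(a)$, we get
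\begin{equation}\label{eq:threshold}
U=\lambda+\sum_h\mu_h,\qquad V_\theta(\pi)\le\lambda+\sum_hg_h(\pi(h))\quad\text{for every }\pi.
\end{equation}
Let $P'$ be the product of the distributions
\[
p'_h(a)=p_h(a)\,\frac{1+\eta g_h(a)}{1+\eta\mu_h}.
\]
Nonnegative numbers satisfy $1+\sum_ix_i\le\prod_i(1+x_i)\le\exp(\sum_ix_i)$. So, by \eqref{eq:threshold},
\[
P'(\pi)=P(\pi)\,\frac{(1+\eta\lambda)\prod_h\bigl(1+\eta g_h(\pi(h))\bigr)}{(1+\eta\lambda)\prod_h(1+\eta\mu_h)}\ \ge\ P(\pi)\,\frac{1+\eta V_\theta(\pi)}{e^{\eta U}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:central}]
Let $P_1$ be uniform, and obtain $P_{t+1}$ and $U_t$ by applying Lemma~\ref{lem:update} to $P_t$ and $\theta_t$. Part (b) follows from \eqref{eq:key}, because $e^{-\eta U_t}\ge1-\eta$. For part (a), let $\pi^*$ attain $\OPT$. Iterating \eqref{eq:key} and using $\ln(1+x)\ge x-x^2$ for $x\ge0$ gives
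\[
0\ge\ln P_{T+1}(\pi^*)\ge-D+\eta\,\OPT-\eta^2T-\eta\sum_{t=1}^TU_t.
\]
Therefore $\sum_t\E_{\pi\sim P_t}V_t(\pi)\ge\alpha\sum_tU_t\ge\alpha\,\OPT-D/\eta-\eta T$.
\end{proof}

\section{Decentralized Learning in Assistance Games: Switching on a Schedule}\label{sec:decentral}

We now turn the distributions $P_t$ into a sequence of policies that seldom changes, and then bound the cost of having the assistant follow it.

\subsection{The Stable Centralized Algorithm}

Before play, the human privately draws a \emph{schedule} $C\subseteq\{2,\dots,T\}$ that contains each of these rounds independently with probability $\eta$. The mean and variance of $|C|$ are both at most $\eta T$.

\begin{proposition}\label{prop:stable}
Using only past states and private randomness, the human can generate in polynomial time policies $\pi_1,\dots,\pi_T$ that change only on rounds in $C$ and satisfy
\begin{equation}\label{eq:stable}
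\alpha\,\OPT-\E\sum_{t=1}^TV_t(\pi_t)\le D/\eta+\eta T.
\end{equation}
The expectation includes the draw of $C$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:central}(b), $Q_t=\bigl(P_t-(1-\eta)P_{t-1}\bigr)/\eta$ is a probability distribution for each $t\ge2$. Draw $\pi_1\sim P_1$. For $t\ge2$, draw a fresh $\pi_t\sim Q_t$ if $t\in C$, and otherwise keep $\pi_t=\pi_{t-1}$. The event $t\in C$ is independent of $\pi_{t-1}$, so by induction $\pi_t$ has law $(1-\eta)P_{t-1}+\eta Q_t=P_t$. Thus \eqref{eq:stable} is Proposition~\ref{prop:central}(a).

To sample from $Q_t$, draw the values $\pi(h)$ one at a time, each conditionally on the earlier ones. This takes polynomial time, because the $Q_t$-probability of any partial assignment is a difference of two explicit products.
\end{proof}

\subsection{The Adaptive Assistant Algorithm}

Tracking assistants are obtained as in \citet{source}.

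\begin{proposition}\label{prop:track}
There is a polynomial time $B$-tracking assistant with $B=\bO{M_H\sqrt{M_A\log(M_AT)}}$.
\end{proposition}

\begin{proof}
For each $h\in\cA_H$, run a separate copy of Exp3.S (Theorem~\ref{thm:exp3s}) with arms $\cA_A$ on the rounds where $h_t=h$. On these rounds the comparator $\pi_t(h)$ has at most $k$ segments. For the analysis, append rounds of zero reward so that every copy has horizon $T$, and add the $M_H$ regret bounds. Any bandit algorithm with the same tracking rate can take the place of Exp3.S.
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The human generates $\pi_t$ by Proposition~\ref{prop:stable} and plays a best response $h_t$ to it, so that $r(h_t,\pi_t(h_t);\theta_t)=V_t(\pi_t)$. The assistant runs its algorithm with $k=\lceil2\eta T\rceil$.

Condition on the human's randomness. This fixes all the $h_t$ and $\pi_t$, since the human ignores the assistant's actions. If $|C|<2\eta T$, then $(\pi_t)$ has at most $k$ segments, and the expected reward is at least $\sum_tV_t(\pi_t)-B\sqrt{kT}$. By Chebyshev's inequality, the event $|C|\ge2\eta T$ has probability at most $1/(\eta T)$, and on it the shortfall is at most $T$. Together with \eqref{eq:stable}, this gives
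\[
R_T\le D/\eta+\eta T+B\sqrt{kT}+1/\eta.
\]
Take $\eta=T^{-2/3}$. Then $k\le3T^{1/3}$, so $R_T\le(D+2+2B)\,T^{2/3}$. For the second claim, substitute the value of $B$ from Proposition~\ref{prop:track}. An assistant with a minimax optimal rate meets that value too, up to a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
If $M_H=1$, the human has no choice to make, and the claim is Proposition~\ref{prop:track} with $k=1$. Otherwise, name two human actions $0$ and $1$. Let $\phi$ read a binary string as an integer and return the policy whose table consists of the last $M_H$ digits of that integer in base $M_A$. Its values on other strings are arbitrary. Every policy is then encoded by a string of $\lceil M_H\log_2M_A\rceil$ bits.

The human generates $\pi_t$ by Proposition~\ref{prop:stable} in every round. Let $n(t)$ be the least element of $C\cup\{T+1\}$ greater than $t$. The human knows $n(t)$ in round $t$, and can write the pair $(\pi_t,n(t))$ as a \emph{message} of
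\[
L=\lceil M_H\log_2M_A\rceil+\lceil\log_2T\rceil
\]
bits. Play is divided into phases and stops after round $T$. The first phase starts in round $1$, and a phase starting in round $t$ runs as follows.
\begin{enumerate}
\item In rounds $t,\dots,t+L-1$, the human plays the message $(\pi_t,n(t))$, and the assistant acts arbitrarily.
\item In each round $u$ with $t+L\le u<n(t)$, the human best-responds to $\pi_t$, and the assistant follows $\pi_t$.
\item The next phase starts in round $t'=\max\{t+L,\,n(t)\}$, which both agents now know.
\end{enumerate}

In step 2 we have $\pi_u=\pi_t$, because $C$ has no element in $(t,u]$. So every round $u$ outside a message earns exactly $V_u(\pi_u)$. If consecutive phases start in rounds $t<t'\le T$, then $(t,t']$ contains the element $n(t)$ of $C$. These intervals are disjoint, so there are at most $1+|C|$ phases. The total reward is therefore always at least $\sum_uV_u(\pi_u)-L(1+|C|)$. Taking expectations and using \eqref{eq:stable},
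\[
R_T\le D/\eta+\eta T+L(1+\eta T).
\]
With $\eta=T^{-1/2}$, this is at most $(D+1+2L)\sqrt T=\bO{(M_H\log M_A+\log T)\sqrt T}$.
\end{proof}

\section{Discussion}

Inequality \eqref{eq:key} accounts for both learning and stability. Applied to the best policy over all rounds, it bounds the regret. Applied to all policies in one round, it lets the human fix the switching times before seeing any state. If the agents do share a random string, as in \citet{source}, they can both read $C$ from it. A message then consists only of a codeword for $\phi$, and the bound for $M_H\ge2$ becomes $\bO{M_H\sqrt T\log M_A}$.

\paragraph{Limitations and Extensions.}
Lemma~\ref{lem:update} uses the fact that $V_\theta$ is a maximum, so it does not cover general submodular rewards. \citet{source} also prove, by a separate reduction, that the factor $1-1/e$ cannot be improved efficiently unless $\mathsf{RP}=\mathsf{NP}$. We have not revisited that result, and we make no claim that our rates are optimal. The rate in Theorem~\ref{thm:code} still relies on an agreed code, and we do not know whether a generic assistant can attain it.

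\appendix

\section{Results from Previous Work}

The following bound is used only in Proposition~\ref{prop:track}.

\begin{theorem}[{\citealp[Section~8]{acfs}}]\label{thm:exp3s}
Given the number of arms $K\ge2$, the horizon $T$ and an integer $k\ge1$, the algorithm Exp3.S chooses arms $a_1,\dots,a_T$ from bandit feedback in $\bO{K}$ time per round. For every fixed sequence of reward functions $f_1,\dots,f_T:[K]\to[0,1]$ and every fixed sequence of arms $b_1,\dots,b_T$ with at most $k$ segments,
\[
\sum_{t=1}^Tf_t(b_t)-\E\sum_{t=1}^Tf_t(a_t)\le c\sqrt{kKT\ln(KT)},
\]
where $c$ is an absolute constant.
\end{theorem}

\end{document}
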